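# THE WORST-CASE BLOCK SIZE OF EXACT SUB-SDP RELAXATIONS ON BOUNDED-DEGREE SENSOR NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sub-SDP (SSDP) approach to sensor network localization replaces one large semidefinite constraint by constraints on principal submatrices. We determine, up to constant factors, how large these blocks must be in the worst case to reproduce the full relaxation on networks of bounded degree. We construct uniquely localizable networks of $n$ sensors in the plane, with at most five exact distances per sensor, on which all blocks of size $cn$ together still admit a solution that misplaces every sensor. The measured pairs in these networks are not dictated by a radio range. For bounded-degree sensor graphs of girth at least $g$, where $3\le g\le\log n$, the worst-case block size is $\Theta(n/g)$. On every bounded-degree expander of logarithmic girth, the block size needed for exactness on all data is $\Theta(n/\log n)$, whereas a chordal decomposition needs $\Theta(n)$. The upper bounds place no limit on the number of blocks.

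**Key words.** sensor network localization, semidefinite programming, principal submatrix, factor width, girth, lossless expander

**AMS subject classifications.** 90C22, 15A83, 05C50

## 1. Introduction

The nodes of a wireless sensor network often have to infer their positions from a few distance measurements each. In the planar model there are $n$ unknown sensors $x_1,\dots,x_n\in R^2$ and some known anchors $a_l$. We are given the distances $d_{ij}=\|x_i-x_j\|$ for $(i,j)\in N_x$ and $\bar d_{il}=\|x_i-a_l\|$ for $(i,l)\in N_a$. The graph $G$ on the sensors with edge set $N_x$ is the *sensor graph*. The semidefinite programming (SDP) relaxation of Biswas and Ye [3] asks for $X=[x_1,\dots,x_n]$ and a symmetric $Y$ with

$$
\begin{aligned}
&Y_{ii}+Y_{jj}-2Y_{ij}=d_{ij}^2 &&\forall (i,j)\in N_x,\\
&Y_{ii}-2a_l^Tx_i+\|a_l\|^2=\bar d_{il}^2 &&\forall (i,l)\in N_a,\\
&Z=\begin{pmatrix}I&X\\X^T&Y\end{pmatrix}\succeq0 .
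\end{aligned}\tag{1.1}
$$

A network is *uniquely localizable* if its true positions are the only realization of the distances in every $R^h$, $h\ge2$, with the anchors padded by zeros. In that case (1.1) returns the true positions [22].

Wang, Zheng, Ye, and Boyd [24] proposed to constrain only small principal submatrices of $Z$, one for each edge (ESDP) or for each neighborhood (NSDP). They proved that NSDP loses nothing when $G$ is chordal, and they gave a three-sensor network on which ESDP is weaker than (1.1). They also suggested that the approach might handle general SDPs with no loss of quality. We ask how far their exactness theorem extends to other sparse graphs when the blocks are allowed to grow.

Several lines of work bear on this question. The accuracy of ESDP was analyzed in [21]. The completion theorem of [11] shows that blocks of $\mathrm{tw}(G)+1$ sensors suffice, where $\mathrm{tw}$ denotes treewidth, and [10, 15] built algorithms on this fact. The dual notion of factor width was introduced in [6], and [14] recorded the chordal bound in that language. For dense matrices, [4] measured the loss caused by checking only small principal submatrices. Dense examples can be transferred to sparse graphs through complete minors, but on bounded-degree graphs this cannot give a lower bound beyond order $\sqrt n$. We know of no published work that closes the resulting gap between $\sqrt n$ and $n$.

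In what follows, $A_S$ is the principal submatrix of $A$ indexed by $S$, $A\bullet B=\mathrm{Tr}(A^TB)$, and $\|A\|$ is the spectral norm. The *graph of* a symmetric matrix has an edge for each nonzero off-diagonal entry. The matrix is *supported on* $G$ if this is a subgraph of $G$. The girth of a graph is the length of its shortest cycle. Logarithms are natural.

## 2. Sub-SDP relaxations of a given block size

The strongest SSDP relaxation with at most $k$ sensors per block is

$$
\text{the equations of (1.1)},\qquad Z_{(1,2,S)}\succeq0\quad\text{for all sets $S$ of at most $k$ sensors}.\tag{2.1}
$$

Here $Z_{(1,2,S)}$ is the principal submatrix on the first two indices and those of $S$. It is positive semidefinite exactly when $(Y-X^TX)_S$ is. Model (2.1) is at least as strong as ESDP when $k=2$, and at least as strong as NSDP when $k$ exceeds the maximum degree of $G$. Let $F^k$ and $F^{SDP}$ be the solution sets of (2.1) and (1.1) after the entries $Y_{ij}$ on nonedges are discarded.

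**Definition 2.1.** A symmetric matrix $W$ is *$k$-locally semidefinite* if $W_S\succeq0$ whenever $|S|\le k$. It is *$G$-completable* if some positive semidefinite matrix agrees with it on the diagonal and on the edges of $G$. We write $\kappa(G)$ for the least $k$ such that every $k$-locally semidefinite matrix is $G$-completable.

**Proposition 2.2.**

(a) *For $k\ge2$, we have $F^k=F^{SDP}$ for all anchors and all distance data with sensor graph $G$ if and only if $k\ge\kappa(G)$.*

(b) *If $H$ is a minor of $G$, then $\kappa(H)\le\kappa(G)$.*

(c) *If $W$ is not $G$-completable, then $M\bullet W<0$ for some $M\succ0$ supported on $G$.*

*Proof.* (a) If $k\ge\kappa(G)$, complete $Y-X^TX$. Otherwise take a $k$-locally semidefinite $W$ that is not completable. Join every sensor to three noncollinear anchors, and define the data by substituting $X=0$, $Y=W$ in (1.1). The equations determine $X$ and all retained entries of $Y$. Hence $F^{SDP}$ is empty, while $F^k$ is not.

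(b) Given $W$ for $H$, repeat row and column $i$ over the connected set of $G$ that is contracted to $i$, and use zeros for deleted vertices. This preserves local semidefiniteness. A completion on $G$ is the Gram matrix of vectors that are constant on each contracted set, so it gives a completion on $H$.

(c) The restrictions of positive semidefinite matrices to the diagonal and the edges form a convex cone. It is closed because the diagonal bounds all entries. Separation gives a suitable $M\succeq0$, and we add a small multiple of $I$. ∎

Section 3 shows that $\kappa(G)$ can be of order $n/g$ on graphs of maximum degree three and girth at least $g$, even with exact distances from a uniquely localizable network. Section 4 proves the matching upper bound for bounded degree and $g\le\log n$. Section 5 treats expanders and compares the results with chordal decomposition.

## 3. Lower bounds on the block size

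We construct a subspace defined by short equations, together with a sparse quadratic form that is nonnegative on it. The form is positive at a vector which, on any small set of coordinates, cannot be told apart from a zero of the form.

The setting is the balanced product used for quantum codes [7, 18, 20]. Such products were applied to sum-of-squares lower bounds for parity equations in [12]. Our problem needs them over the reals, and it needs the additional positivity in (3.4) below.

### 3.1. A factorization lemma

We use the lossless expanders of Hsieh, Lubotzky, Mohanty, Reiner, and Zhang.

**Lemma 3.1** ([13, Theorem 2.2 and Appendix A]). *For every $\varepsilon\in(0,1)$ there are constants $\eta>0$, $m$, and $d_J<d_I$ with the following property. Let $q\equiv1\pmod m$ be a sufficiently large prime, $\Gamma=\mathrm{PSL}(2,q)$, and $N=|\Gamma|$. There is a biregular bipartite graph with sides $\mathcal I,\mathcal J$ of size $O(N)$ and degrees $d_I,d_J$, on whose sides $\Gamma$ acts freely by automorphisms. Every set $S$ of at most $\eta N$ vertices on a side of degree $d$ has at least $(1-\varepsilon)d|S|$ neighbors.*

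The groups and the admissible $q$ are those of the construction in [13, sections 3 and 4]. It uses the generators of [19] for a fixed list of primes, and $m$ may be taken to be four times their product.

We count parallel edges only once from now on. For $S$ as in the lemma, the number of edges leaving $S$ exceeds the number of neighbors by at most $\varepsilon d|S|$. This has two consequences.

- **(E1)** At least $(1-2\varepsilon)d|S|$ vertices have exactly one neighbor in $S$, and at most $\varepsilon d|S|$ have more than one.
- **(E2)** At most $|S'|+\varepsilon d|S|$ edges join $S$ to any set $S'$.

Apply the lemma with $\varepsilon_1=1/20$, and let $D_1$ be the larger of the two degrees. Apply it again with $\varepsilon_2=1/(80D_1)$. For large primes $q$ congruent to $1$ modulo both moduli, we obtain graphs on $(\mathcal I_1,\mathcal J_1)$ and $(\mathcal I_2,\mathcal J_2)$ with the same group $\Gamma$. Let $D$ be the largest of the four degrees and $\eta$ the smaller of the two constants.

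A matrix whose rows and columns are indexed by these sets is *invariant* if $E_{\gamma i,\gamma j}=E_{ij}$ for all $\gamma\in\Gamma$. Products, transposes, and inverses preserve invariance. Let $|E|$ be the number of nonzero entries. Since the action is free, each row or column of an invariant $E$ has at most $|E|/N$ of them.

For $\nu=1,2$ we choose an invariant $\mathcal I_\nu\times\mathcal J_\nu$ matrix $H_\nu$ of full row rank whose nonzero entries are exactly the edges of the $\nu$th graph. To obtain it, note that a union of $s$ orbits in $\mathcal I_\nu$ has neighbors in at least $s$ orbits, by biregularity. Hall's theorem then gives an invariant matching that covers $\mathcal I_\nu$. Give its edges the value $D+1$ and all other edges the value $1$. The matched columns form a strictly diagonally dominant matrix.

Since $\mathcal J_\nu$ has more orbits than $\mathcal I_\nu$, there is also a vector $w_\nu\ne0$, constant on orbits, with $H_\nu w_\nu=0$.

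The next lemma is a real version of the local testability argument of Lin and Hsieh [17]. The choice of $\varepsilon_2$ much smaller than $1/D_1$ is also theirs.

**Lemma 3.2.** *Let $U\in\{H_1,H_1^T\}$ and $V\in\{H_2,H_2^T\}$. Suppose that $E,F$ are invariant, $UE=FV$, and $|E|+|F|\le\eta N^2/D^2$. Then there is an invariant $R$ with*
$$E=RV,\qquad F=UR,\qquad |R|\le D(|E|+|F|).$$

*Proof.* Let $d_1$ be the degree of the side that indexes the columns of $U$, and $d_2$ that of the side that indexes the rows of $V$. Put $\phi=d_1|E|+d_2|F|$. By induction on $\phi\le\eta N^2/D$, we find $R$ with $|R|\le\phi$. The case $\phi=0$ is trivial.

For a triple $\sigma=(j,h,z)$ with $z\ne0$ real, let
$$a_\sigma=\#\{l:E_{jl}=zV_{hl}\ne0\},\qquad b_\sigma=\#\{i:F_{ih}=U_{ij}z\ne0\}.$$
Suppose that $a_\sigma/d_2+b_\sigma/d_1>1$ for some $\sigma$. Let $R_0$ equal $z$ on the orbit of $(j,h)$ and zero elsewhere. Its $N$ nonzero entries lie in distinct rows and columns. Replacing $(E,F)$ by $(E-R_0V,F-UR_0)$ preserves the equation and changes $\phi$ by at most
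$$N\,[\,d_1(d_2-2a_\sigma)+d_2(d_1-2b_\sigma)\,]\le-2N,$$
so induction applies. It remains to rule out the case
$$\phi>0,\qquad a_\sigma/d_2+b_\sigma/d_1\le1\quad\forall\sigma.\tag{3.1}$$

Let $\omega$ count the positions $(i,l)$ at which each of the equal sums $\sum_jU_{ij}E_{jl}$ and $\sum_hF_{ih}V_{hl}$ has exactly one nonzero term. If one sum has exactly one such term, the other has at least one. Apply (E1) to the supports of the columns of $E$ and of the rows of $F$. Since $\varepsilon_2\le\varepsilon_1$, this gives
$$\omega\ge(1-2\varepsilon_1)d_1|E|-\varepsilon_1d_2|F|,\qquad \omega\ge(1-2\varepsilon_1)d_2|F|-\varepsilon_1d_1|E|.$$
At a counted position we have $U_{ij}E_{jl}=F_{ih}V_{hl}\neq0$ for some $j,h$. For $\sigma=(j,h,E_{jl}/V_{hl})$, the index $l$ is counted by $a_\sigma$ and the index $i$ by $b_\sigma$. Averaging the two bounds, we obtain
$$\sum_\sigma a_\sigma b_\sigma\ge\omega\ge\tfrac{17}{40}\phi.\tag{3.2}$$

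Let $\mathcal A=\{\sigma:a_\sigma>5\varepsilon_2d_2\}$ and $\mathcal B=\{\sigma:b_\sigma>d_1/4\}$. Fix $j$. Each $h$ that occurs in a triple $(j,h,z)\in\mathcal A$ is adjacent to the support of row $j$ of $E$, so there are at most $D|E|/N\le\eta N$ such $h$. Apply (E2) to this set and sum over $j$. Since $(j,h,l)$ determines $z$,
$$\sum_{\mathcal A}a_\sigma\le|E|+\varepsilon_2d_2|\mathcal A|\le|E|+\tfrac15\sum_{\mathcal A}a_\sigma .$$
Thus $\sum_{\mathcal A}a_\sigma\le\frac54|E|$. The same argument, with $1/4=5\varepsilon_1$, gives $\sum_{\mathcal B}b_\sigma\le\frac54|F|$.

We also have $\sum_\sigma b_\sigma\le D_1|F|$. The triples outside $\mathcal A$ therefore contribute at most $5\varepsilon_2d_2D_1|F|\le\phi/16$ to (3.2). On $\mathcal A\setminus\mathcal B$ we have $a_\sigma b_\sigma\le d_1a_\sigma/4$. On $\mathcal A\cap\mathcal B$, (3.1) and $xy\le(x+y)^2/4$ give $a_\sigma b_\sigma\le(d_1a_\sigma+d_2b_\sigma)/4$. Altogether,
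$$\sum_\sigma a_\sigma b_\sigma\le\tfrac1{16}\phi+\tfrac5{16}\phi=\tfrac{15}{40}\phi,$$
which contradicts (3.2). ∎

### 3.2. Sparse graphs that need blocks of linear size

**Theorem 3.3.** *There is an absolute constant $C_0$ such that, for every $k\ge2$, some graph $H$ with at most $C_0k$ vertices and edges has $\kappa(H)>k$.*

*Proof.* Choose $q$ so that $N/k$ exceeds a sufficiently large constant and $N=O(k)$. This is possible by the prime number theorem for arithmetic progressions.

Consider triples of invariant matrices $(A,B,C)$, where $A$ is $\mathcal J_1\times\mathcal J_2$ and $B,C$ are $\mathcal I_1\times\mathcal I_2$. We use one coordinate for each orbit of entries, so there are $O(N)$ coordinates. Let $\mathcal V$ be the subspace defined by
$$H_1A=BH_2,\qquad AH_2^T=H_1^TC,\tag{3.3}$$
and let $Q$ be the symmetric matrix of the quadratic form $A\bullet A-B\bullet C$.

Up to the action of $\Gamma$, (3.3) consists of $O(N)$ equations, each in at most $2D$ coordinates. The graph $H$ joins two coordinates when they occur in a common equation or in a common monomial of the form. It has $O(N)$ edges.

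*The form is nonnegative on $\mathcal V$.* Let $P_\nu$ be the orthogonal projector onto $\ker H_\nu$, and let $L_\nu=H_\nu H_\nu^T\succ0$. From (3.3), $H_1AP_2=0$ and $P_1AH_2^T=0$. Hence
$$A=P_1AP_2+H_1^TSH_2,\qquad S=L_1^{-1}H_1AH_2^TL_2^{-1}.$$
Substituting in (3.3) and using full row rank gives $B=L_1S$ and $C=SL_2$. The two summands of $A$ are orthogonal, and the second has squared Frobenius norm $\mathrm{Tr}(S^TL_1SL_2)=B\bullet C$. Therefore
$$A\bullet A-B\bullet C=\|P_1AP_2\|_F^2\quad\text{on }\mathcal V.\tag{3.4}$$
In particular, the form vanishes on the subspace
$$\mathcal U=\{(H_1^TSH_2,\;L_1S,\;SL_2):S\text{ invariant}\}\subset\mathcal V,$$
and it is positive at $v=(w_1w_2^T,0,0)\in\mathcal V$.

*On any $k$ coordinates, $v$ agrees with an element of $\mathcal U$.* It suffices to show that a linear functional of $k$ coordinates that vanishes on $\mathcal U$ also vanishes at $v$. Write it as $A'\bullet A+B'\bullet B+C'\bullet C$, with invariant coefficients and $|A'|+|B'|+|C'|\le kN$. The invariant matrix $H_1A'H_2^T+L_1B'+C'L_2$ is orthogonal to every invariant $S$, so it is zero. Equivalently,
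$$H_1(H_1^TB')=-(H_1A'+C'H_2)H_2^T .$$

We now use Lemma 3.2 three times. Each time the matrices $E,F$ have $O(kN)$ nonzero entries, so the lemma applies by our choice of $N/k$.

1. With $(U,V)=(H_1,H_2^T)$, the last equation gives an invariant $R$ such that $|R|=O(kN)$ and
$$H_1^TB'=RH_2^T,\qquad H_1(A'+R)=-C'H_2 .\tag{3.5}$$
2. With $(U,V)=(H_1^T,H_2^T)$, the first equation of (3.5) gives $R=H_1^TR_1$.
3. With $(U,V)=(H_1,H_2)$, the second equation gives $A'+R=R_2H_2$.

The value of the functional at $v$ is thus
$$w_1^TA'w_2=w_1^T(R_2H_2-H_1^TR_1)w_2=0 .$$

*A locally semidefinite matrix with no completion.* Let $\Pi$ be the orthogonal projector onto $\mathcal U$, and put $W=\lambda\Pi-vv^T$. For each set of $k$ coordinates, choose $u\in\mathcal U$ that agrees with $v$ there. We have $\lambda\Pi\succeq uu^T$ for $\lambda\ge\|u\|^2$. Hence $W$ is $k$-locally semidefinite for large $\lambda$. Moreover, $Q\bullet W=-v^TQv<0$.

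Suppose that $W'\succeq0$ agrees with $W$ on the diagonal and the edges of $H$. The coefficient vector $f$ of each equation in (3.3) is supported on a clique, so $f^TW'f=f^TWf=0$. Thus the range of $W'$ lies in $\mathcal V$, and (3.4) gives $Q\bullet W'\ge0$. But $Q$ is supported on $H$, so $Q\bullet W'=Q\bullet W<0$, a contradiction. ∎

### 3.3. Realization by a uniquely localizable network

The data used in Proposition 2.2(a) are not the distances of an actual configuration. The next theorem shows that the failure also occurs with exact distances that (1.1) resolves correctly.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. For all integers $n$, $g\ge3$, and $2\le k\le cn/g$, there is a network of $n$ sensors at distinct points of the plane, with exact distances, such that*

(a) *each sensor is adjacent to two anchors and at most three sensors, and the sensor graph $G$ has girth at least $g$;*

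(b) *the network is uniquely localizable;*

(c) *some solution of (2.1) misplaces every sensor.*

*In particular, $\kappa(G)>k$.*

*Proof.* Take $H$ and $W$ from Theorem 3.3 and its proof, and $M\succ0$ from Proposition 2.2(c). Restrict both matrices to a connected component of the graph of $M$ on which $M\bullet W<0$. Call this component $H$; it has more than $k$ vertices. Add a positive multiple of $I$ to $W$ so that $M\bullet W=0$. All principal submatrices of $W$ of order at most $k$ are now positive definite.

Since $H$ is connected and $\sum_i(MW)_{ii}=0$, there are numbers $f_{ij}=-f_{ji}$ on its edges with $\sum_jf_{ij}=-(MW)_{ii}$. The numbers $\alpha_{ij}=(W_{ij}+f_{ij}/M_{ij})/2$ satisfy
$$\alpha_{ij}+\alpha_{ji}=W_{ij},\qquad M_{ii}W_{ii}+2\sum_{j\sim i}M_{ij}\alpha_{ij}=0.\tag{3.6}$$

Choose pairwise nonparallel unit vectors $v_i\in R^2$ and lines $\ell_i=\{p:v_i^Tp=b_i\}$. For each ordered pair of adjacent vertices, place a sensor at the point $p_{ij}\in\ell_i$ with $v_j^Tp_{ij}=b_j+W_{jj}/2-\alpha_{ji}$. Then
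$$v_i^T(p_{ij}-p_{ji})=\alpha_{ij}-W_{ii}/2.\tag{3.7}$$
For generic $b_i$, points that belong to different edges are distinct. Also $p_{ij}\ne p_{ji}$, since equality would give $W_{ii}+W_{jj}-2W_{ij}=0$.

Join $p_{ij}$ to $p_{ji}$. Join the sensors assigned to $\ell_i$ in a path, inserting $g$ new sensors on $\ell_i$ between successive ones. This uses at most $2C_0k(g+1)$ sensors, which is at most $n$ if $c$ is small. Extend one path along its line until there are exactly $n$. Finally, join every sensor assigned to $\ell_i$ to two distinct anchors on the line $v_i^Ta=b_i+W_{ii}/2$. Every cycle of sensors contains one of the inserted segments, so (a) holds.

For (b), consider a realization in $R^h$, and let $z$ be the displacement of a sensor from its true position $p\in\ell_i$. Each of its anchors gives $\|z\|^2+2(p-a)^Tz=0$. Subtracting the two equations shows that the planar part of $z$ is $sv_i$ for some $s$. Either equation then gives $\|z\|^2=W_{ii}s$.

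For adjacent sensors $p,p'$ on the same path, $p-p'$ is orthogonal to both displacements. Their distance equation reduces to $\|z-z'\|^2=0$. All sensors on the $i$th path therefore share one displacement $z_i$ and one value $s_i$. By (3.7), the equation for the edge between $p_{ij}$ and $p_{ji}$ becomes
$$z_i^Tz_j=\alpha_{ij}s_i+\alpha_{ji}s_j .$$
Now (3.6) gives $\sum_{i,j}M_{ij}z_i^Tz_j=0$. Since $M\succ0$, every $z_i$ is zero.

For (c), move each sensor on the $i$th path from $p$ to $p+\epsilon v_i$. For sensors on paths $i$ and $j$, possibly with $i=j$, let the corresponding entry of $Y-X^TX$ be $\epsilon W_{ij}-\epsilon^2v_i^Tv_j$. This matrix is $k$-locally semidefinite for small $\epsilon>0$.

The equations on the paths clearly hold. The residual of an anchor equation is $\epsilon[2v_i^T(p-a)+W_{ii}]=0$. The residual on the edge between $p_{ij}$ and $p_{ji}$ is
$$\epsilon\,[\,2(p_{ij}-p_{ji})^T(v_i-v_j)+W_{ii}+W_{jj}-2W_{ij}\,],$$
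which vanishes by (3.6) and (3.7). ∎

With $g=3$, this extends the separation in [24, Example 1] from blocks of two sensors to blocks containing a constant fraction of the network.

## 4. Upper bounds on the block size

We now show that the order $n/g$ is best possible for $g\le\log n$. We work on the dual side.

**Definition 4.1** ([6]). The cone $FW_k$ consists of the sums of matrices $uu^T$ in which each $u$ has at most $k$ nonzero entries.

This cone is invariant under nonsingular diagonal congruence. If $M\in FW_k$ and $W$ is $k$-locally semidefinite, then $M\bullet W\ge0$. By Proposition 2.2(c), we have $\kappa(G)\le k$ as soon as every $M\succ0$ supported on $G$ lies in $FW_k$.

The difficulty is that $M$ may be arbitrarily ill conditioned. We show that, after scaling and deleting a few indices, large girth confines the ill conditioning to small clusters.

### 4.1. Scaling and deletion

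**Lemma 4.2.** *Let $M\succ0$, and split its indices into $R$ and $S$. If $M_R\in FW_k$, then $M\in FW_{k+|S|}$.*

*Proof.* Completing the square gives
$$x^TMx=(x_R+Lx_S)^TM_R(x_R+Lx_S)+x_S^TM'x_S$$
for some $L$ and some $M'\succeq0$. Substitute the decomposition of $M_R$. ∎

The next lemma combines a scaling of the kind used in [1] with the barrier method of [2].

**Lemma 4.3.** *Let $M\succ0$ have order $n$, and let $t\ge2$. After a positive diagonal congruence, every diagonal entry of $(M+I)^{-1}$ equals $1/t$. For the scaled matrix, one can delete at most $\lceil4n/t\rceil$ indices so that the remaining submatrix satisfies $M_R\succeq I$.*

*Proof.* Consider
$$f(y)=\log\det(M+\mathrm{Diag}(e^{y}))-\tfrac1t\textstyle\sum_iy_i .$$
Expansion in principal minors bounds the determinant below by a positive multiple of $\exp\sum_i\max(y_i,0)$. Thus $f(y)\ge\|y\|_1/t-O(1)$, and $f$ has a minimizer. There, with $\Lambda=\mathrm{Diag}(e^y)$, we have $\Lambda_{ii}[(M+\Lambda)^{-1}]_{ii}=1/t$. Replace $M$ by $\Lambda^{-1/2}M\Lambda^{-1/2}$.

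Put $\phi=n/t$. We maintain a set $R$ and a number $b$ such that $B=(M_R-bI)^{-1}\succ0$ and $\mathrm{Tr}\,B\le\phi$. We start with all indices and $b=-1$.

Some index $i$ has $(B^2)_{ii}/B_{ii}\ge\mathrm{Tr}(B^2)/\phi$. Deleting it replaces $B$ by $B'=B-Be_ie_i^TB/B_{ii}$, apart from a zero row and column. The trace drops by at least $\mathrm{Tr}(B^2)/\phi$.

Now increase $b$ by $1/(2\phi)$. Each eigenvalue $\mu\le\phi$ of $B'$ becomes $\mu/(1-\mu/(2\phi))\le\mu+\mu^2/\phi$. Since $0\preceq B'\preceq B$, the trace rises by at most $\mathrm{Tr}(B^2)/\phi$. After at most $\lceil4\phi\rceil$ steps, either $b\ge1$ or no index remains. ∎

### 4.2. Relation between girth and large entries

Give each edge $ij$ in the graph of $M$ the *length* $1/|M_{ij}|$. The following lemma is the only place where girth is used.

**Lemma 4.4.** *Let $t\ge2$ be an integer and $M\succ0$. Suppose that the graph of $M$ has girth at least $17t$ and that every diagonal entry of $(M+I)^{-1}$ equals $1/t$. Then the graph contains no rooted tree on $4t+1$ vertices in which every path from the root has length at most $1/(4t)$.*

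*Proof.* Let $r=4t$, and let $B(a,j)$ be the set of vertices within $j$ edges of $a$. For $\theta\ge1$ and a vertex set $U$, let $K[U]$ be the matrix $\theta(M_U+\theta I)^{-1}$ padded by zeros. Write $K$ when $U$ contains all vertices.

The quantity $x^TK[U]x/\theta$ is the maximum of $2x^Ty-y^T(M+\theta I)y$ over $y$ supported on $U$. Hence $K[U]$ increases with $U$, and $0\preceq K[U]\preceq K\preceq I$. Also $K$ increases with $\theta$, so $K_{aa}\ge1/t$. The function
$$\delta(\theta)=\max_a\Big(1-\frac{K[B(a,r)]_{aa}}{K_{aa}}\Big)$$
is continuous and tends to $0$ as $\theta\to\infty$. We claim that
$$\delta(\theta)\le\tfrac12\quad\Longrightarrow\quad\delta(\theta)\le\tfrac14.\tag{4.1}$$

Assume $\delta(\theta)\le1/2$ and fix $a$. The ball $B(a,2r)$ induces a tree, so after changing signs of coordinates all off-diagonal entries of $M$ in it are nonpositive. A positive definite matrix with this sign pattern has an entrywise nonnegative inverse. In particular, $C=K[B(a,2r)]$ is nonnegative. For $b\in B(a,r)$ we have $B(b,r)\subset B(a,2r)$, and therefore
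$$C_{bb}\ge\frac1{2t}\qquad\forall b\in B(a,r).\tag{4.2}$$

For $1\le j\le r$, let $U=B(a,j-1)$ and $S_j=B(a,j)\setminus U$. Every vector $h$ for which $(M+\theta I)h$ vanishes on $U$ satisfies
$$h_a=\sum_{b\in S_j}p_bh_b,\tag{4.3}$$
where the numbers $p_b\ge0$ form row $a$ of $-(M_U+\theta I)^{-1}M_{U,S_j}$. Together these define a vector $p$ on $B(a,r)\setminus\{a\}$.

Apply (4.3) to column $b$ of $C$, where $b\in S_j$. This gives $C_{ab}\ge p_bC_{bb}\ge p_b/(2t)$, so
$$\|p\|^2\le4t^2(C^2)_{aa}\le4t^2K_{aa}.$$
Next let $h$ be column $a$ of $K-K[B(a,r)]$. This matrix lies between $0$ and $I$, so $\|h\|^2\le h_a$. Moreover, $(M+\theta I)h$ vanishes on $B(a,r)$. Summing (4.3) over $j$ yields $rh_a\le\|p\|\sqrt{h_a}$. Thus $h_a\le4t^2K_{aa}/r^2=K_{aa}/4$, which proves (4.1).

By continuity, $\delta(1)\le1/4$. From now on let $\theta=1$, and suppose that a tree as in the statement exists, with root $a$. It lies in $B(a,r)$, and (4.2) holds.

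Put $\rho_{bc}=C_{bc}/\sqrt{C_{bb}C_{cc}}$. On $B(a,2r)$, the matrix $C$ is the covariance of a Gaussian vector whose precision matrix is supported on a tree. By the Markov property, the correlations $\rho$ multiply along paths. For an edge $bc$, eliminating all other vertices leaves the entry $M_{bc}$ unchanged, since no other path in the ball joins $b$ to $c$. Inverting the $2\times2$ covariance matrix gives
$$|M_{bc}|=\frac{\rho_{bc}}{(1-\rho_{bc}^2)\sqrt{C_{bb}C_{cc}}}.$$

By (4.2), each edge of our rooted tree has $1-\rho_{bc}^2\le2t/|M_{bc}|$. Hence each of its $4t+1$ vertices $b$ has $\rho_{ab}^2\ge1-2t/(4t)=1/2$, and so $C_{ab}^2\ge C_{aa}/(4t)$. Summing gives $(C^2)_{aa}>C_{aa}$, which contradicts $0\preceq C\preceq I$. ∎

### 4.3. An exact decomposition

We need a standard approximation fact. For $\gamma\ge2$ and $0<\tau\le1/2$, there is a polynomial $p$ with
$$1-\tau\le xp(x)^2\le1\ \text{ on }[1/\gamma,1],\qquad \deg p=O(\sqrt\gamma\log(\gamma/\tau)).\tag{4.4}$$
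To obtain it, apply Bernstein's theorem [23, Theorem 8.2] to $x^{-1/2}$ on the ellipse with foci $1/\gamma$ and $1$ that passes through $1/(2\gamma)$, and rescale the result. On this ellipse the function is bounded by $\sqrt{2\gamma}$, and the ellipse parameter is at least $1+\sqrt{2/\gamma}$.

The use of such polynomials to control sparsity follows [9]. The last step below is a block factor-width-two decomposition in the sense of [25].

**Theorem 4.5.** *For every $\Delta\ge2$ there is a constant $t_0$ with the following property. Let $t$ be an integer with $t_0\le t\le\log n$, and let $G$ have $n$ vertices, maximum degree at most $\Delta$, and girth at least $17t$. Then every $M\succ0$ supported on $G$ lies in $FW_{7n/t}$. In particular, $\kappa(G)\le7n/t$.*

*Proof.* Implied constants may depend on $\Delta$. Scale $M$ and delete indices as in Lemma 4.3, and call the remaining submatrix $M$ again. Then $M\succeq I$, and the conclusion of Lemma 4.4 still holds.

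*Clusters.* Put $\lambda_1=t^{3/2}$ and $\lambda_2=32t^2$. Call an edge *heavy* if $|M_{ij}|\ge\lambda_2$ and *medium* if $\lambda_1\le|M_{ij}|<\lambda_2$. We claim the following.

$(*)$ From any vertex, at most $4t$ vertices can be reached using any number of heavy edges and at most $\sqrt t/8$ medium edges.

Otherwise, take a shortest-path tree with cost $0$ on heavy edges and $1$ on medium edges, and prune it to $4t+1$ reachable vertices. Every path from its root has length at most $4t/\lambda_2+\sqrt t/(8\lambda_1)=1/(4t)$, contrary to Lemma 4.4. In particular, the components formed by the heavy edges have at most $4t$ vertices. We call them *clusters*.

*Preconditioning.* For $\nu=1,2$, obtain $M_\nu$ from $M$ by erasing the off-diagonal entries smaller than $\lambda_\nu$ in absolute value and adding $2\Delta\lambda_\nu I$. The erased part has norm at most $\Delta\lambda_\nu$, so
$$M+\Delta\lambda_\nu I\preceq M_\nu\preceq M+3\Delta\lambda_\nu I .$$
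With $\gamma_1=4\Delta t^{3/2}$ and $\gamma_2=96\sqrt t$, it follows that
$$M\preceq M_1\preceq\gamma_1M,\qquad M_1\preceq M_2\preceq\gamma_2M_1 .$$
The matrix $P=M_2^{1/2}$ is block diagonal over the clusters. Define
$$\beta=\frac1{2\gamma_1\gamma_2},\qquad \tau=\frac{\beta}{3t},\qquad B=P^{-1}M_1P^{-1},\qquad A=P^{-1}MP^{-1}-\beta I .$$
Since $P^{-1}MP^{-1}\succeq2\beta I$, we have
$$I/\gamma_2\preceq B\preceq I,\qquad B/(2\gamma_1)\preceq A\preceq B .$$

*A sparse approximate factor.* Let $p_2$ satisfy (4.4) with $\gamma=\gamma_2$, and put $J=p_2(B)$. The spectrum of $A_1=JAJ$ lies in $[1/(4\gamma_1),1]$. Let $p_1$ satisfy (4.4) with $\gamma=4\gamma_1$, and put
$$F=A_1\,p_1(A_1)\,JB .$$
We have $\|A_1^2p_1(A_1)^2-A_1\|\le\tau$ and $\|JB\|\le1$. Hence $F^TF$ is within $\tau$ of $(BJ^2)A(J^2B)$ in norm. Since $(1-\tau)I\preceq BJ^2\preceq I$ and $\|A\|\le1$, the error $E=A-F^TF$ satisfies
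$$\|E\|\le3\tau=\beta/t.\tag{4.5}$$

A nonzero entry of $B$ joins vertices that are connected by heavy edges and at most one medium edge. For large $t$ we have $1+\deg p_2=O(t^{1/4}\log t)\le\sqrt t/8$. By $(*)$, both $J$ and $JB$ have at most $4t$ nonzero entries per row.

The matrix $A$ has at most $(\Delta+1)(4t)^2$ nonzero entries per row, so $A_1$ has $O(t^4)$. Since $\deg p_1=O(t^{3/4}\log t)$, the number of nonzero entries in a row of $FP$ is at most
$$\exp\big(O(t^{3/4}\log^2t)\big)\le e^t/t\le n/t,$$
provided that $t_0$ is large.

*Removing the error.* We have the exact identity
$$M=(FP)^T(FP)+P(\beta I+E)P,$$
and the first term lies in $FW_{n/t}$. Distribute the clusters among $t$ classes, always adding to a smallest class. Each class then has at most $n/t+4t$ indices. Let $E^{ab}$ denote the blocks of $E$ for this partition. The matrix $\beta I+E$ is the sum of the following matrices, padded by zeros:
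$$\begin{pmatrix}(\beta/t)I&E^{ab}\\E^{ba}&(\beta/t)I\end{pmatrix}\quad(a<b),\qquad\quad (\beta/t)I+E^{aa}.$$
They are positive semidefinite by (4.5). Each involves at most two classes, and congruence by $P$ preserves this. Thus $M\in FW_{2n/t+8t}$.

Lemma 4.2 restores the deleted indices. The resulting width is at most $6n/t+8t+1$, which is at most $7n/t$ because $n\ge e^t$ and $t\ge t_0$. ∎

## 5. Sharp orders and comparison to chordal decomposition

Take $t=\lfloor\min\{g/17,\log n\}\rfloor$ in Theorem 4.5, and use $\kappa(G)\le n$ when $t<t_0$. For maximum degree at most $\Delta$ and girth at least $g$, this gives
$$\kappa(G)=O_\Delta\!\left(\frac{n}{\min\{g,\log n\}}\right).\tag{5.1}$$
Together with Theorem 3.4, this determines the worst case.

**Corollary 5.1.** *Fix $\Delta\ge3$. Uniformly for $3\le g\le\log n$, the maximum of $\kappa(G)$ over graphs with $n$ vertices, maximum degree at most $\Delta$, and girth at least $g$ is $\Theta(n/g)$.*

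At logarithmic girth, every expander attains this order. A graph is an *$\alpha$-expander* if at least $\alpha|S|$ edges leave each set $S$ of at most half its vertices. Chuzhoy and Nimavat [8] proved the following for fixed $\alpha$ and $\Delta$ (see also the result of Krivelevich and Nenadov in [16]). There is $c'>0$ such that every $n$-vertex $\alpha$-expander of maximum degree at most $\Delta$ contains, as a minor, every graph with at most $c'n/\log n$ vertices and edges.

**Theorem 5.2.** *Fix $\Delta\ge3$ and $\alpha,\beta>0$. Every $n$-vertex $\alpha$-expander $G$ of maximum degree at most $\Delta$ and girth at least $\beta\log n$ satisfies*
$$\kappa(G)=\Theta(n/\log n),\qquad \mathrm{tw}(G)=\Theta(n).$$
*The same estimates hold for a uniformly random $\Delta$-regular graph with probability tending to one.*

*Proof.* The upper bound on $\kappa(G)$ is (5.1). For the lower bound, embed the graph of Theorem 3.3 as a minor, with $k$ a small multiple of $n/\log n$, and apply Proposition 2.2(b). Every graph has a balanced separator of size at most $\mathrm{tw}(G)+1$. Expansion and bounded degree force such a separator to have size $\Omega(n)$.

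A random $\Delta$-regular graph is an expander with probability tending to one [5], which gives both lower bounds. Its expected number of cycles of length at most $\frac12\log_\Delta n$ is $O(\sqrt n)$, by the standard count in the configuration model. With probability tending to one, deleting at most $n^{2/3}$ vertices destroys all of them. Apply Theorem 4.5 to the remaining graph and then Lemma 4.2. ∎

The theorem covers the Ramanujan graphs of [19] of any fixed degree. On these graphs every chordal extension has a clique of size $\Omega(n)$, yet blocks of size $O(n/\log n)$ are exact. By Definition 2.1, this holds for every SDP whose objective and constraint matrices are supported on the graph. For general graphs of maximum degree three, Theorem 3.4 shows that no choice of principal submatrices can guarantee more than a constant-factor reduction in block size.

## 6. Future directions

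We have determined the worst-case order of the exact block size for bounded degree and prescribed girth up to $\log n$. Three questions remain.

First, Theorem 4.5 permits exponentially many blocks, because the deleted set in Lemma 4.3 depends on the matrix. It therefore does not give a faster algorithm. It would be useful to know whether polynomially many blocks of the same order, chosen from the graph alone, suffice.

Second, our lower bounds concern principal submatrices. We do not know whether the linear bound of Theorem 3.3 holds for arbitrary semidefinite reformulations with auxiliary variables.

Finally, the networks of Theorem 3.4 are not generated by a radio range, and we give no lower bound on the distance by which their sensors are misplaced. The result is thus consistent with the good numerical accuracy reported in [24]. How quickly the error on these networks decreases as the blocks grow is open.
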